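\documentclass[3p,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\cc}{{\mathfrak c}}
\newcommand{\Can}{2^{\N}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\sh}{sh}

\begin{document}

\begin{frontmatter}

\title{Measurable spaces in which universally consistent learning is possible}
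\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which measurable spaces admit a universally consistent learning rule, within a class containing all sigma-algebras of Borel sets of a Polish space. If there is such a rule, then every probability measure is concentrated on a measurable set on which the sigma-algebra is countably generated. Under Martin's Axiom this condition is also sufficient, and the $k$-nearest neighbour rule for a suitable pseudometric is then universally consistent. However, the criterion is independent of ZFC: it fails in a forcing extension obtained without large cardinals. For the invariant sets of a Borel equivalence relation it is a theorem of ZFC, and says that learning is possible exactly when the relation is smooth. Along the way we answer four questions of Pestov.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A learning rule is universally consistent if its misclassification error tends to the Bayes error under every distribution of labelled points. This definition needs nothing beyond a sigma-algebra on the domain, so one may ask which measurable spaces carry such a rule.

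If the sigma-algebra is countably generated, a histogram rule will do. The answer is also known for the Borel sigma-algebras of metric spaces. Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW} proved that a metric space admits a universally consistent rule if and only if it is {\em essentially separable}, meaning that every Borel probability measure lives on a separable subspace. This fails exactly when the density of the space reaches a real-valued measurable cardinal. Pestov \cite{pestov} found the same threshold for the $k$-nearest neighbour rule, and went on to ask the following. Must a probability space in which one can learn have a separable measure algebra? Can one learn in Loeb spaces? Does ZFC provide a sigma-algebra that is not countably generated and admits a universally consistent rule? Is there a problem on a standard Borel space that has a measurable solution only under additional axioms?

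The metric case suggests a general answer. Call a measurable space $(\Omega,\A)$ {\em essentially separable} if every probability measure on $\A$ is concentrated on a set $Z\in\A$ whose trace sigma-algebra $\A\vert_Z$ is countably generated. In such a space each single learning problem is a classical one. The difficulty is that the learner is not told $Z$.

We test this condition on the spaces {\em of analytic type}, those whose image under every measurable map into the Cantor set is analytic. Among them are all sigma-algebras of Borel sets of a Polish space, all products of standard Borel spaces, and the Baire sigma-algebras of all compact spaces. As in \cite{pestov}, learning rules are universally measurable. Here is our main result.
\vskip .2cm
\noindent
{\bf Theorem \ref{th:central}.} {\em Consider the measurable spaces $(\Omega,\A)$ of analytic type with $\abs\A\leq\cc$.
\begin{enumerate}
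\item If such a space admits a universally consistent rule, then it is essentially separable.
\item Under Martin's Axiom, in particular under the Continuum Hypothesis, the converse holds.
\item If ZFC is consistent, then so is ZFC together with the failure of the converse.
\end{enumerate}}

Thus the criterion of \cite{HKSW} survives the removal of the metric, but ceases to be a theorem of ZFC. For one important family of spaces no extra axiom is needed.
\vskip .2cm
\noindent
{\bf Corollary \ref{c:invariant}.} {\em The sigma-algebra of invariant Borel sets of a Borel equivalence relation admits a universally consistent rule if and only if the relation is smooth, if and only if every two-valued probability measure on this sigma-algebra is concentrated on one class.}
\vskip .2cm

Here ergodic measures take over the part played by measurable cardinals in the metric setting, and they certainly exist.

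The first two parts of Theorem \ref{th:central} have short proofs. The first rests on the observation that a consistent rule can tell whether two points coincide. The second adapts the well-ordering method of \cite{pestov2011}. Most of the work goes into the third.

The idea is to deny the learner any knowledge of $Z$. Take a sequence $g\in\Z^{\N}$ and replace each of its terms by zero, independently, with probability $1/2$. The resulting distribution $\mu_g$ has compact support. We add $g$ by forcing so that every compact set of the ground model is $\mu_g$-null, and yet the points of the ground model form a set of outer measure one. A rule from the ground model, shown a sample from the ground model, can only name a useless compact set. We iterate this forcing, and then build over $\Z^{\N}$ a two-sheeted covering whose sheets can be told apart over each compact set, but not by any learning rule.

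The forcing is one of Zapletal's hypergraph posets \cite{zapletal2}, and Section \ref{s:forcing} indicates which arguments come from there. A related phenomenon, that a universally null set may cease to be so after forcing, is studied by Goto \cite{goto}. The covering is built by a diamond argument of the kind familiar from Shelah's work on the Whitehead problem \cite{shelah}.

The first three of Pestov's questions are settled in Proposition \ref{p:separable} and Example \ref{ex:zfc}. The fourth is answered in the Addendum, as a by-product of the forcing construction.

\section{Learning rules}

\subsection{The model}

Let $(\Omega,\A)$ be a measurable space. We write $x\sim y$ if no element of $\A$ separates $x$ from $y$. A set or a function is {\em universally measurable} if it is measurable for the completion of every probability measure on $\A$. Preimages of universally measurable sets under measurable maps are universally measurable.

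A {\em learning problem} is a probability measure $\tilde\mu$ on $\Omega\times\{0,1\}$. It is determined by its marginal $\mu$ on $\Omega$ and its regression function $\eta$, the conditional probability of the label $1$. The {\em Bayes error} is $\ell^\ast=\int\min\{\eta,1-\eta\}\,d\mu$.

A {\em learning rule} is a sequence of maps
\[\LL_n\colon(\Omega\times\{0,1\})^n\times\Omega\ni(\sigma,x)\mapsto\LL_n(\sigma)(x)\in\{0,1\},\]
universally measurable with regard to the product sigma-algebras. We identify the {\em hypothesis} $\LL_n(\sigma)$ with a subset of $\Omega$. The rule is {\em consistent} under $\tilde\mu$ if its error
\[\tilde\mu^{n+1}\{(\sigma,x,y)\colon\LL_n(\sigma)(x)\neq y\}\]
tends to $\ell^\ast$, and {\em universally consistent} if this holds for every $\tilde\mu$. A space admitting a universally consistent rule will be called {\em learnable}.

There are two narrower notions. A rule is {\em strict} if all its hypotheses belong to $\A$, and {\em measurable} if every $\LL_n$ is measurable without any completion. Theorem \ref{th:central} holds whether or not rules are required to be strict: the rule in part (2) is strict, while parts (1) and (3) apply to all rules.

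\subsection{The histogram rule}

Given a finite subalgebra $\mathcal F\subseteq\A$ and a labelled sample, the {\em histogram classifier} labels each atom of $\mathcal F$ by the majority vote of the sample points in it, ties going to $0$. The following estimate is standard.

\begin{lemma}
\label{l:histogram}
If $\mathcal F$ has at most $M$ atoms, the expected error of the histogram classifier built on $n$ independent points is at most $\ell^\ast+\Vert\eta-\E(\eta\mid\mathcal F)\Vert_1+\sqrt{M/n}$.
\end{lemma}

\begin{proof}
The first two terms bound the error of the best $\mathcal F$-measurable classifier. For an atom $A$, put $a=\int_A(2\eta-1)\,d\mu$ and $\hat a=n^{-1}\sum_i(2y_i-1)\chi_A(x_i)$. A wrong vote on $A$ costs $\abs a\leq\abs{\hat a-a}$, and $\E\abs{\hat a-a}\leq\sqrt{\mu(A)/n}$. Sum over the atoms and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Measurable spaces and measures}

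\subsection{Essential separability}

\begin{definition}
A set $Z\in\A$ is {\em separable} if $\A\vert_Z$ is countably generated. The space $(\Omega,\A)$ is {\em essentially separable} if every probability measure on $\A$ gives measure one to some separable set. It is {\em of analytic type} if $f(\Omega)$ is analytic for every measurable $f\colon\Omega\to\Can$.
\end{definition}

Countable unions of separable sets are separable. The countably generated spaces of analytic type were introduced by Blackwell \cite{blackwell}, and the next lemma is essentially his.

\begin{lemma}
\label{l:blackwell}
Let $(\Omega,\A)$ be of analytic type, $Z\in\A$, and $f\colon\Omega\to\Can$ measurable. If $f(x)=f(y)$ implies $x\sim y$ for $x,y\in Z$, then $Z$ is separable.
\end{lemma}

\begin{proof}
Applying the definition to the map $(\chi_A,f)$, we see that $f(A)$ is analytic for each $A\in\A$. If $A\subseteq Z$, the analytic sets $f(A)$ and $f(Z\setminus A)$ are disjoint. By the Lusin separation theorem (\cite{kechris}, 14.7), $A=Z\cap f^{-1}(B)$ for a Borel set $B$.
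\end{proof}

\begin{example}
Every sigma-algebra of Borel sets of a Polish space is of analytic type and has at most $\cc$ elements. The same is true of a product of at most $\cc$ standard Borel spaces, and of the Baire sigma-algebra of a compact Hausdorff space of weight at most $\cc$. Indeed, a measurable map into $\Can$ factors through a countable subproduct, respectively through a metrizable quotient.
\end{example}

\begin{example}
\label{ex:double}
Let $P$ be a Polish space and $\mathcal N$ a proper sigma-ideal of Borel sets containing the singletons. The {\em double} $D(\mathcal N)$ is the set $P\times\{0,1\}$ with the sigma-algebra of those Borel sets whose two sections differ by an element of $\mathcal N$. It is not countably generated, because countably many such sets fail to separate $(x,0)$ from $(x,1)$ for some $x$. However, $B\times\{0,1\}$ is separable for each $B\in\mathcal N$. So $D(\mathcal N)$ is essentially separable as soon as every Borel probability measure on $P$ is concentrated on an element of $\mathcal N$.
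\end{example}

\begin{definition}
A {\em selector} on $(\Omega,\A)$ assigns to each $x\in\Omega$ a separable set $\rho(x)\ni x$, in such a way that every probability measure is concentrated on a countable union of measurable sets on each of which $\rho$ is constant.
\end{definition}

We use Martin's Axiom (MA) only through the following consequence \cite{MS}: for a Borel probability measure on a Polish space, a union of fewer than $\cc$ null sets is null.

\begin{lemma}
\label{l:selector}
Let $Z_\alpha$, $\alpha<\kappa$, be separable sets such that every probability measure on $\A$ is concentrated on countably many of them. Suppose that $\kappa=\omega_1$, or that $\kappa=\cc$ and MA holds. Then assigning to $x$ the first $Z_\alpha$ containing it defines a selector.
\end{lemma}

\begin{proof}
The Dirac measures show that the sets $Z_\alpha$ cover $\Omega$. Fix $\mu$. It is concentrated on a separable set $Z\subseteq\bigcup_{\alpha<\gamma}Z_\alpha$ for some $\gamma<\kappa$.

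A union of fewer than $\kappa$ $\mu$-null sets is $\mu$-null. For $\kappa=\omega_1$ this is trivial. Otherwise, choose $f\colon Z\to\Can$ generating $\A\vert_Z$. Every null set in $\A\vert_Z$ is the preimage of a Borel $f_\ast\mu$-null set, and MA applies to $f_\ast\mu$.

Consequently, a union of fewer than $\kappa$ measurable sets differs by a null set from a countable subunion of maximal measure. So the disjoint sets $Z_\alpha\setminus\bigcup_{\beta<\alpha}Z_\beta$, $\alpha<\gamma$, are $\mu$-measurable. The null ones among them have a null union. The others are countably many, and each contains an element of $\A$ of the same measure.
\end{proof}

\subsection{Thick sets}

A subset of a probability space is {\em thick} if it has outer measure one. By the Fubini theorem, a finite product of thick sets is thick. We will also use Ulam's theorem \cite{ulam}: a finite measure defined on all subsets of a set of cardinality $\leq\aleph_1$ is concentrated on a countable set.

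From now on $X=\Z^{\N}$, and $S$ is the set of ordinals $\alpha<\omega_2$ of cofinality $\omega_1$. For $y\in X$, put
\[K_y=\{x\in X\colon\abs{x(i)}\leq\abs{y(i)}\mbox{ for all }i\}.\]
These sets are compact, and each compact subset of $X$ lies in one of them. Consider the following hypothesis.

\begin{quote}
(T) The space $X$ is the union of an increasing family of sets $Y_\alpha$, $\alpha<\omega_2$, of cardinality $\aleph_1$. For every $\alpha\in S$ one has $Y_\alpha=\bigcup_{\beta<\alpha}Y_\beta$, and there is a compactly supported Borel probability measure $\mu_\alpha$ on $X$ for which $Y_\alpha$ is thick, while $\mu_\alpha(K_y)=0$ for all $y\in Y_\alpha$.
\end{quote}

It implies $\cc=\aleph_2$, since no $Y_\alpha$ can be all of $X$. Recall that $\diamondsuit(S)$ asserts the existence of sets $A_\alpha\subseteq\alpha$, $\alpha\in S$, such that for each $A\subseteq\omega_2$ the set $\{\alpha\in S\colon A\cap\alpha=A_\alpha\}$ is stationary.

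\section{Forcing thick sets}
\label{s:forcing}

In this section we prove that (T) and $\diamondsuit(S)$ can hold together. The letter $N$ stands for a countable elementary submodel of a large enough $H(\chi)$, and $\lambda$ for the uniform product measure on $\Can$. A point $r\in\Can$ is {\em random over} $N$ if it avoids all $\lambda$-null Borel sets in $N$. Sequences are multiplied coordinatewise.

\subsection{The poset}

Let $\Gamma\subseteq X$ be the countable group of finitely supported sequences, with the standard generators $e_i$. Suppose $\Gamma$ acts continuously on a Polish space $W$. A {\em line} is an orbit of one of the subgroups $\Z e_i$. A set is {\em sparse} if it meets every line in a finite set. We need three actions: the action on $X$ by translations, and two actions on $X\times\Can$,
\begin{align*}
\gamma(g,r)&=(g+\gamma,r)&&\mbox{(the {\em plain} action),}\\
\gamma(g,r)&=(g+\gamma\cdot(1-r),r)&&\mbox{(the {\em masked} action).}
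\end{align*}
The masked action preserves both $r$ and $g\cdot r$. If $T\subseteq X$ is sparse, then $T\times\Can$ is sparse for both actions.

Let $\tau_N$ be the topology on $W$ whose base consists of the Borel sets in $N$. Each Borel set is clopen in a finer Polish topology with the same Borel sets, and countably many such topologies generate a Polish one (\cite{kechris}, 13.1 and 13.3). Hence $\tau_N$ is Polish and has the usual Borel sets. In each of our three cases $\Gamma$ acts by $\tau_N$-homeomorphisms. The next lemma is a topological form of Claim 2.5 in \cite{zapletal2}.

\begin{lemma}
\label{l:meagre}
Let $Z\subseteq W$ be $\tau_N$-closed, invariant, and disjoint from all sparse Borel sets in $N$. Then every sparse Borel set $T$ is meagre in $(Z,\tau_N)$.
\end{lemma}

\begin{proof}
Otherwise there is a Borel $U\in N$ such that $U\cap Z\neq\emptyset$ and $M=(U\cap Z)\setminus T$ is meagre in $Z$. Choose $w\in(U\cap Z)\setminus\Gamma M$. Then $U\cap\Gamma w\subseteq T$. The points $u\in U$ such that every line through $u$ meets $U$ in a finite set form a sparse Borel set in $N$, so $w$ is not among them. Thus some line through $w$ meets $U$, and hence $T$, in an infinite set, a contradiction.
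\end{proof}

Let $\J$ be the sigma-ideal on $X$ generated by the sparse Borel sets. It is $\Gamma$-invariant and contains all compact sets. The argument just given, with the usual topology and a cylinder as $U$, shows that sparse Borel sets are meagre in $X$. So $X\notin\J$.

Let $\PP$ be the set of Borel subsets of $X$ not in $\J$, ordered by inclusion. We use three general facts about such posets (\cite{zapletal1}, Sections 2.1--2.3).
\begin{enumerate}
\item[(F1)] $\PP$ adds a point $\dot g\in X$ which belongs to a ground model coded Borel set if and only if that set is in the generic filter.
\item[(F2)] A condition contained in $\bigcup(\mathcal D\cap N)$ for every dense subset $\mathcal D\in N$ of $\PP$ is $N$-generic.
\item[(F3)] If $\PP$ is proper, then for each name $\dot f$ for a point of a Polish space there are densely many conditions $B$ carrying a Borel map $h$ such that $B\Vdash\dot f=h(\dot g)$.
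\end{enumerate}

For a Borel set $D\subseteq X\times\Can$ with sections $D_g$, the set $\pi(D)=\{g\colon\lambda(D_g)>0\}$ is Borel. The operation $\pi$ commutes with countable unions.

\begin{lemma}
\label{l:fubini}
If a Borel set $D$ is sparse for the plain action, then $\pi(D)\in\J$.
\end{lemma}

\begin{proof}
If infinitely many points $g$ of one line satisfied $\lambda(D_g)>1/k$, some $r$ would belong to infinitely many of these sections. This is impossible, so $\{g\colon\lambda(D_g)>1/k\}$ is sparse for each $k$.
\end{proof}

\subsection{Preservation of outer measure}

The properness of $\PP$ is a case of Theorem 2.2 in \cite{zapletal2}, and that paper also derives preservation of outer measure from Fubini properties like Lemma \ref{l:fubini}. We need a form of preservation that can be iterated, and we prove it directly.

Let $D\subseteq X\times\Can$ be Borel. The Borel sets $A\subseteq\Can$ with $\pi(D\cap(X\times A))\in\J$ form a sigma-ideal containing the null sets. Define the {\em shadow} $\sh D$ as the complement of a member of this ideal of maximal measure. It is determined up to a null set by the property
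\begin{equation}
\label{eq:shadow}
\pi(D\cap(X\times A))\in\J\iff\lambda(A\cap\sh D)=0.
\end{equation}
The following hold modulo null sets.
\begin{enumerate}
\item[(a)] $\sh D=\emptyset$ if $\pi(D)\in\J$, and $\sh(B\times A)=A$ if $B\in\PP$.
\item[(b)] $\sh\bigcup_jD_j=\bigcup_j\sh D_j$, and $\sh\gamma D=\sh D$ for the plain action.
\item[(c)] Every dense $\mathcal D\subseteq\PP$ contains a sequence $(B_j)$ with $\sh D=\bigcup_j\sh(D\cap(B_j\times\Can))$.
\end{enumerate}
The first two are immediate from (\ref{eq:shadow}). For (c), choose the $B_j$ so that the union has maximal measure, and let $A$ be the rest of $\sh D$. If $\lambda(A)>0$, then $\pi(D\cap(X\times A))$ is a condition, and contains some $B\in\mathcal D$. Now $\pi(D\cap(B\times A))=B$, so $\sh(D\cap(B\times\Can))$ meets $A$ in a set of positive measure. This contradicts maximality.

For $D\in N$ we take $\sh D$ in $N$. Whether it contains a given point random over $N$ does not depend on the choice.

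\begin{lemma}
\label{l:master}
Let $r$ be random over $N$, and let $D\in N$ be a Borel set with $r\in\sh D$. Let $q$ be the Borel set of all $g\in X$ such that
\begin{enumerate}
\item[(i)] $(g,r)\in D$,
\item[(ii)] $(g,r)\notin E$ for every Borel $E\in N$ with $\pi(E)\in\J$, and
\item[(iii)] $g\in\bigcup(\mathcal D\cap N)$ for every dense subset $\mathcal D\in N$ of $\PP$.
\end{enumerate}
Then $q\in\PP$.
\end{lemma}

\begin{proof}
Put $W=X\times\Can$, with the plain action. Call a Borel set $U\in N$, $U\subseteq W$, {\em large} if $r\in\sh U$. Let $Z$ be the complement of the union of those that are not large. It is $\tau_N$-closed. By (a) and (b), it is invariant, lies in $X\times\{r\}$, and misses all the sets $E$ in (ii). By Lemmas \ref{l:fubini} and \ref{l:meagre}, sparse Borel sets are meagre in $Z$.

We claim that every large set $U$ meets $Z$. Consider the countably many complete separable metrics $d\in N$ on $W$ that refine the usual topology and have the usual Borel sets. By (b), if a large set is the union of a sequence belonging to $N$, then one of the terms is large. So there are large sets $U=U_0\supseteq U_1\supseteq\ldots$ whose diameters tend to zero in every such metric. They are non-empty, hence converge to a point $w$, the same for all $d$. Every Borel set $U'\in N$ is clopen for some $d$. It follows that $w\in U$. It also follows that any such $U'$ containing $w$ contains some $U_j$, and so is large. Therefore $w\in Z$, as claimed.

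Thus a basic open set meets $Z$ if and only if it is large. By (c), applied in $N$, the open set $\bigcup_{B\in\mathcal D\cap N}B\times\Can$ is dense in $Z$ for every dense $\mathcal D\in N$. Hence $q\times\Can$ is comeagre in the non-empty open subset $D\cap Z$ of $Z$. If $q$ were in $\J$, this set would be meagre in $Z$.
\end{proof}

Taking $D=B\times\Can$ for $B\in\PP\cap N$ and using (F2), we see that $\PP$ is proper.

Let $\mathcal C$ be the Polish space of sequences $f$ of clopen subsets of $\Can$ with $\lambda(f(k))\leq2^{-k}$. Write $O_j(f)=\bigcup_{k\geq j}f(k)$ and $O(f)=\bigcap_jO_j(f)$. The sets $O(f)$ are null, and each null set lies in one of them.

Elements $f_1,\ldots,f_l$ of $\mathcal C$ {\em interpret} names $\dot f_1,\ldots,\dot f_l$ for elements of $\mathcal C$ under a condition $p$ if there are $p\geq p_0\geq p_1\geq\ldots$ such that $p_m$ forces $\dot f_i(k)=f_i(k)$ for all $i$ and all $k<m$. A poset is {\em preserving} if the following holds whenever $N$ contains it, together with such $p,f_i,\dot f_i$, and $r$ is random over $N$. There is an $N$-generic $q\leq p$ forcing that $r$ is random over $N[G]$, where $G$ is the generic filter, and that for all $i,j$,
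\[r\notin O_j(f_i)\Longrightarrow r\notin O_j(\dot f_i).\]
We quote Shelah's preservation theorem, specialized to this relation.

\begin{theorem}[\cite{GK}, Theorem 2.4]
\label{th:iteration}
A countable support iteration of proper preserving posets has a dense preserving subposet.
\end{theorem}

Such an iteration keeps every non-null set $H\subseteq\Can$ non-null. Indeed, if $p$ forced $H\subseteq O(\dot f)$, we would get a contradiction by taking $N$ containing $p,\dot f$, and a point of $H$ random over $N$.

\begin{proposition}
\label{p:preserving}
The poset $\PP$ is preserving.
\end{proposition}

\begin{proof}
Let $j_i$ be least with $r\notin O_{j_i}(f_i)$, and put $F=\Can\setminus\bigcup_iO_{j_i}(f_i)$. Then $r\in F\in N$. Working in $N$, use (F3) to choose conditions $B_m\leq p_m$ and Borel maps $h_{m,i}\colon B_m\to\mathcal C$ with $B_m\Vdash\dot f_i=h_{m,i}(\dot g)$. After discarding a set in $\J$, the sequence $h_{m,i}(g)$ agrees with $f_i$ below $m$ for every $g\in B_m$. Put
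\[D_m=\Big\{(g,t)\in B_m\times\Can\colon t\notin\bigcup_iO_{j_i}(h_{m,i}(g))\Big\}.\]
Then $\lambda(F\setminus(D_m)_g)\leq l\,2^{1-m}$ for all $g\in B_m$. By (\ref{eq:shadow}), for some $g\in B_m$ the section $(D_m)_g$ meets $F\setminus\sh D_m$ in a null set. So $\lambda(F\setminus\sh D_m)\leq l\,2^{1-m}$. Therefore $F\setminus\bigcup_m\sh D_m$ is a null set in $N$, and $r\in\sh D_m$ for some $m$.

Let $q\leq p$ be the $N$-generic condition given by Lemma \ref{l:master} for $D_m$. The statements that all points of $q$ satisfy (i) and (ii) are $\Pi^1_1$, hence absolute, so $q$ forces them for $\dot g$. From (i) we get $r\notin O_{j_i}(\dot f_i)$, as required.

Finally, let $\dot f\in N$ name an element of $\mathcal C$. By (F3), a generic filter containing $q$ contains some $B\in N$ forcing $\dot f=h(\dot g)$, with $h\in N$ Borel. The set $E=\{(g,t)\colon g\in B,\ t\in O(h(g))\}$ has $\pi(E)=\emptyset$, so (ii) gives $r\notin O(\dot f)$. Thus $r$ is random over $N[G]$.
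\end{proof}

\subsection{Erasing half of the generic point}

The next proposition is the reason for our choice of $\PP$.

\begin{proposition}
\label{p:thick}
Over the ground model $V$, the poset $\PP$ forces that the set $H=\{r\in\Can\cap V\colon\dot g\cdot r\in V\}$ is not null.
\end{proposition}

\begin{proof}
Otherwise, by (F3), there are a condition $B$ and a Borel map $h\colon B\to\mathcal C$ with $B\Vdash H\subseteq O(h(\dot g))$. Put
\[D=\{(g,r)\colon g\in B,\ r\notin O(h(g))\}.\]
Take $N$ containing $D$, and list as $T_0,T_1,\ldots$ the Borel sets in $N$ that are sparse for the masked action.

These sets do not cover $D$. Suppose they do, and let
\[T_{jk}=\{(g,r)\colon(g,r)\in T_j\mbox{ and }(g,1-r)\in T_k\}.\]
This set is sparse for the plain action. Indeed, the line $\{(g+me_i,r)\colon m\in\Z\}$ is a masked line if $r(i)=0$, and becomes one upon replacing $r$ by $1-r$ if $r(i)=1$. For each $g\in B$ and almost every $r$, both $(g,r)$ and $(g,1-r)$ are in $D$. Hence $B\subseteq\bigcup_{j,k}\pi(T_{jk})$, and $B\in\J$ by Lemma \ref{l:fubini}, a contradiction.

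Fix $(g_0,r_0)\in D\setminus\bigcup_jT_j$, and put $y=g_0\cdot r_0$. The set
\[Z=\{(g,r_0)\colon g\cdot r_0=y\}\setminus\bigcup_jT_j\]
satisfies the assumptions of Lemma \ref{l:meagre} for the masked action, and $D\cap Z$ is a non-empty open subset of it. So $D\cap Z$ is not covered by countably many sets $T\times\Can$ with $T\subseteq X$ sparse and Borel. Consequently
\[q=\{g\colon g\cdot r_0=y,\ (g,r_0)\in D\}\]
is a condition below $B$. It forces $\dot g\cdot r_0=y$, whence $r_0\in H$. It also forces $r_0\notin O(h(\dot g))$, contradicting the choice of $B$.
\end{proof}

\begin{theorem}
\label{th:model}
If ZFC is consistent, then so is ZFC $+$ (T) $+\ \diamondsuit(S)$.
\end{theorem}

\begin{proof}
Over a model of GCH, iterate $\PP$ with countable supports for $\omega_2$ steps. Denote by $V_\alpha$ the intermediate models, and by $g_\alpha$ the generic point added to $V_\alpha$. We use the standard properties of such an iteration of proper posets of size $\cc$ \cite{abraham,goldstern}. Cardinals are preserved, and CH holds in $V_\alpha$ for $\alpha<\omega_2$. No real first appears at a stage of uncountable cofinality. Over each $V_\alpha$, the remainder is equivalent to a countable support iteration of $\PP$.

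Put $Y_\alpha=X\cap V_\alpha$, and let $\mu_\alpha$ be the image of $\lambda$ under $r\mapsto g_\alpha\cdot r$. It is supported in $K_{g_\alpha}$. Only the last two requirements of (T) need checking.

The set $H_\alpha=\{r\in\Can\cap V_\alpha\colon g_\alpha\cdot r\in Y_\alpha\}$ is non-null in $V_{\alpha+1}$ by Proposition \ref{p:thick}. It stays non-null in the final model by Proposition \ref{p:preserving} and Theorem \ref{th:iteration}. It is invariant under finite changes of $r$, so it is thick by the zero--one law. Hence $Y_\alpha$ is $\mu_\alpha$-thick.

Let $y\in Y_\alpha$. The set of $x$ with $\abs{x(i)}\leq\abs{y(i)}$ for all but finitely many $i$ is sigma-compact and coded in $V_\alpha$, so it omits $g_\alpha$. Thus $\abs{g_\alpha(i)}>\abs{y(i)}$ for infinitely many $i$. Almost every $r$ equals $1$ at one of them, and so $\mu_\alpha(K_y)=0$.

Finally, add a Cohen subset of $\omega_2$ by conditions of size $\leq\aleph_1$. As is well known, this forces $\diamondsuit(S)$ and adds no sequences of ordinals of length $\omega_1$. In particular, (T) remains true.
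\end{proof}

\section{Learning and essential separability}

\subsection{Necessary conditions}

We begin with a single measure. The proof is the counting argument of Benedek and Itai \cite{BI}.

\begin{proposition}
\label{p:separable}
If a rule on a probability space $(\Omega,\A,\mu)$ is consistent for every regression function $\chi_C$, $C\in\A$, then the measure algebra of $\mu$ is separable.
\end{proposition}

\begin{proof}
Otherwise there are $\ve>0$ and uncountably many sets $C\in\A$ at pairwise distances greater than $2\ve$. For each of them there are $n$ and a measurable set $G_C\subseteq\Omega^n$ of measure greater than $1/2$ such that every sample in $G_C$, labelled by $C$, yields a hypothesis within $\ve$ of $C$. Infinitely many $C$ share the same $n$. But a sample has only $2^n$ labellings, so it lies in at most $2^n$ of the sets $G_C$. Integrating, we find that there are at most $2^{n+1}$ of them, a contradiction.
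\end{proof}

This answers the first question of \cite{pestov}. The proof does not use the product structure of the measure on $\Omega^n$, so it applies to Loeb products too. The Loeb counting measure on an infinite hyperfinite set has a non-separable measure algebra. Hence one cannot learn there, which answers the second question.

Universal consistency implies much more.

\begin{theorem}
\label{th:necessity}
Let $(\Omega,\A)$ be learnable. For every probability measure $\mu$ on $\A$ there are a set $Z\in\A$ of measure one and a measurable $f\colon\Omega\to\Can$ such that $f(x)=f(y)$ implies $x\sim y$ for $x,y\in Z$. In particular, a learnable space of analytic type is essentially separable.
\end{theorem}

\begin{proof}
For $x,y\in\Omega$, the problem $\frac12(\delta_{(x,0)}+\delta_{(y,1)})$ has Bayes error $1/2$ if $x\sim y$, and $0$ otherwise. Let $e_n(x,y)$ be the error of a universally consistent rule under this problem. It is an average of $2^{n+1}$ terms, each obtained from $\LL_n$ or $1-\LL_n$ by fixing the labels and substituting $x$ or $y$ for every point. So $e_n$ is universally measurable on $\Omega^2$, and so is the set
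\[\Delta=\{(x,y)\colon x\sim y\}=\{(x,y)\colon\lim_ne_n(x,y)=1/2\}.\]

Let $\nu$ be the image of $\mu$ under $x\mapsto(x,x)$. Then $\Delta$ is $\nu$-thick and $\nu$-measurable, so it contains a set $E\in\A\otimes\A$ with $\nu(E)=1$. Only countably many elements of $\A$ are needed to generate $E$. Let $f$ list their indicator functions, and put $Z=\{x\colon(x,x)\in E\}$. Then $\mu(Z)=1$. If $x\in Z$ and $f(y)=f(x)$, then $(x,y)\in E$, whence $x\sim y$. The last assertion follows from Lemma \ref{l:blackwell}.
\end{proof}

For measurable rules there is a simple criterion, valid in ZFC for all spaces.

\begin{proposition}
\label{p:measurable}
A measurable space admits a measurable universally consistent rule if and only if probability measures on it are determined by their values on some countable subfamily of $\A$. For a space of analytic type, this happens if and only if $\A$ is countably generated.
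\end{proposition}

\begin{proof}
All hypotheses of a measurable rule lie in the sigma-algebra $\mathcal B$ generated by some countable algebra $\mathcal B_0\subseteq\A$. If the rule is universally consistent, $\mathcal B$ is dense in every measure algebra. Two probability measures that agree on $\mathcal B_0$ agree on $\mathcal B$, and then, by density for their average, on $\A$.

Conversely, let $\mathcal B$ be generated by a countable determining family. Given $\mu$ and $\eta$, put $h=\eta-\E(\eta\mid\mathcal B)$. The probability measures $(1\pm h)\mu$ agree on $\mathcal B$, so $h=0$ almost everywhere. By Lemma \ref{l:histogram} and martingale convergence, the histogram rule using the first $\lfloor\frac12\log_2n\rfloor$ sets of the family is universally consistent.

A countable generating algebra is determining. A determining family distinguishes $\delta_x$ from $\delta_y$ unless $x\sim y$, so Lemma \ref{l:blackwell} gives the last assertion.
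\end{proof}

\subsection{Sufficiency under Martin's Axiom}

\begin{proposition}
\label{p:rule}
A measurable space with a selector admits a strict universally consistent rule.
\end{proposition}

\begin{proof}
For each separable set $Z$, fix generators $G_1(Z)=Z,G_2(Z),\ldots$ of $\A\vert_Z$. Given a sample of size $n$, let $m$ be the largest integer with $2^{m^2}\leq\sqrt n$. Let $\mathcal F_n$ be the algebra generated by the sets $G_j(\rho(x_i))$, $i,j\leq m$. The rule returns the histogram classifier for $\mathcal F_n$ built on the last $n-m$ points. Its hypotheses belong to $\A$.

Take a probability measure on the domain of $\LL_n$. The average of its marginals on $\Omega$ is concentrated on countably many sets $W_k\in\A$ on which $\rho$ is constant. On each set $\{x_1\in W_{k_1},\ldots,x_m\in W_{k_m}\}$ the algebra $\mathcal F_n$ is fixed, so $\LL_n$ is measurable there. Thus the rule is universally measurable.

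Now fix a problem $(\mu,\eta)$, and take the sets $W_k$ for $\mu$, all of positive measure. Almost every sample path visits each $W_k$. Along such a path, the algebras $\mathcal F_n$ increase and generate a sigma-algebra containing all measurable subsets of $\bigcup_kW_k$. By martingale convergence, $\Vert\eta-\E(\eta\mid\mathcal F_n)\Vert_1\to0$ almost surely, hence in the mean. Since $\mathcal F_n$ has at most $\sqrt n$ atoms, Lemma \ref{l:histogram}, applied conditionally on the first $m$ points, gives consistency.
\end{proof}

Applying Lemma \ref{l:selector} to a list of all separable sets, we obtain the following.

\begin{theorem}[MA]
\label{th:sufficiency}
Every essentially separable space with $\abs\A\leq\cc$ has a selector, and so admits a strict universally consistent rule.
\end{theorem}

\begin{remark}
\label{r:knn}
A selector also gives a pseudometric. Put $d(x,y)=1$ if $\rho(x)\neq\rho(y)$. Otherwise put $d(x,y)=2^{-j}$ for the first $j$ such that $G_j(\rho(x))$ separates $x$ from $y$, and $d(x,y)=0$ if there is none. Then $d$ is universally measurable and satisfies the strong triangle inequality. On the set $\bigcup_kW_k$ above it is separable and generates the trace of $\A$. The $k$-nearest neighbour rule, with uniform tie-breaking, $k\to\infty$ and $k/n\to0$, is universally consistent in every separable ultrametric space \cite{CKP}. Hence it is universally consistent in $(\Omega,\A)$ for the distance $d$.
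\end{remark}

\begin{example}
\label{ex:zfc}
Here is an answer to the third question of \cite{pestov}. Let $P$ be the Polish space of trees on $\N$, and let $T^{(\alpha)}$ be what remains of a tree $T$ after $\alpha$ rounds of deleting terminal nodes. The Borel sets $P_\alpha=\{T\colon T^{(\alpha)}=T^{(\alpha+1)}\}$, $\alpha<\omega_1$, increase and cover $P$, and none of them equals $P$. For a Borel probability measure $\mu$ and a node $u$, the function $\alpha\mapsto\mu\{T\colon u\in T^{(\alpha)}\}$ is non-increasing, hence eventually constant. So $\mu(P_\alpha)=1$ for some $\alpha$.

Let $\mathcal N$ be the sigma-ideal generated by the $P_\alpha$. By Lemma \ref{l:selector} with $\kappa=\omega_1$, the double $D(\mathcal N)$ has a selector. Thus, in ZFC, a sigma-algebra of Borel sets which is not countably generated can have a strict universally consistent rule. By Proposition \ref{p:measurable}, it cannot have a measurable one.
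\end{example}

\subsection{Failure of sufficiency}

Write $\Z_2=\{0,1\}$, with addition modulo $2$ and the uniform measure. Let $\nu$ be a probability measure on a space $P$. For an arbitrary function $s\colon P\to\Z_2$, define a bijection of $P\times\Z_2$ by
\[h_s(x,t)=(x,t+s(x)).\]
By a {\em predictor} we mean any map, possibly partial and with no measurability assumed, which assigns a label to a labelled sample and a point in $P\times\Z_2$. Say that it {\em errs for $s$} at a tuple $(x_i,t_i)_{i=0}^n$ if, given the points $h_s(x_i,t_i)$ with labels $t_i$, $1\leq i\leq n$, it assigns to $h_s(x_0,t_0)$ the label $t_0+1$. Say that $s$ {\em defeats} the predictor under $\nu$ if these tuples form a set of outer measure at least $1/2$ for infinitely many $n$.

Suppose that $P\times\Z_2$ carries a sigma-algebra $\A$ and that, for some $C\subseteq P$ of $\nu$-measure one, $h_s$ maps the product space $C\times\Z_2$ isomorphically onto an element of $\A$. Then the law of $(h_s(x,t),t)$ is a learning problem with Bayes error zero. So a learning rule extending a predictor defeated by $s$ is not universally consistent.

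\begin{lemma}
\label{l:two}
Let $Y^0,Y^1\subseteq P$ be $\nu$-thick. Let $s,s'\colon P\to\Z_2$ agree on $Y^0$ and differ at every point of $Y^1$. Then every predictor defined on all data over $Y^0\cup Y^1$ is defeated by $s$ or by $s'$.
\end{lemma}

\begin{proof}
The tuples $z=(x_i,t_i)_{i=0}^n$ with $x_0\in Y^1$ and $x_1,\ldots,x_n\in Y^0$ form a thick set. Let $z'$ be $z$ with $t_0$ changed. The predictor receives the same input for $s$ at $z$ as for $s'$ at $z'$, and the correct answers are opposite. So it errs in one of the two cases. The map $z\mapsto z'$ preserves measure, so one of the two error sets has outer measure at least $1/2$. The same alternative occurs for infinitely many $n$.
\end{proof}

\begin{theorem}
\label{th:failure}
Assume (T) and $\diamondsuit(S)$. There is an essentially separable space of analytic type, with $\abs\Omega=\abs\A=\cc$, which is not learnable.
\end{theorem}

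\begin{proof}
For $\alpha\in S$, let $C_\alpha$ be the support of $\mu_\alpha$. Let the sets $C_\alpha$, $\alpha\in\omega_2\setminus S$, list all compact subsets of $X$. We will construct functions $s_\alpha\colon X\to\Z_2$ such that
\begin{equation}
\label{eq:coherent}
s_\alpha+s_\beta\mbox{ is Borel on }C_\alpha\cap C_\beta\mbox{ for all }\alpha,\beta<\omega_2.
\end{equation}
Let $\Omega=X\times\Z_2$. Let $\A$ be generated by the sets $B\times\Z_2$, with $B$ Borel, and by the graphs of the functions $s_\alpha\vert_{C_\alpha}$. Clearly $\abs\A=\cc$.

By (\ref{eq:coherent}), $h_{s_\alpha}$ is an isomorphism of the standard Borel space $C_\alpha\times\Z_2$ onto the same set with the trace of $\A$. So this set is separable. The projection to $X$ of a probability measure on $\A$ is concentrated on countably many compact sets, and hence $\Omega$ is essentially separable.

A measurable map $f\colon\Omega\to\Can$ involves the graphs for only countably many $\alpha$. For each of them, $f\circ h_{s_\alpha}$ is Borel on $C_\alpha\times\Z_2$. Outside the union of these sets, $f(x,t)$ is a Borel function of $x$. So $f(\Omega)$ is analytic, and $\Omega$ is of analytic type.

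It remains to choose the $s_\alpha$ so as to defeat all rules. Call $\alpha\in S$ {\em good} if each $C_\beta$, $\beta<\alpha$, lies in some $K_y$ with $y\in Y_\alpha$, and $Y_\alpha\subseteq\bigcup_{\beta<\alpha}C_\beta$. By a closure argument, all elements of $S$ in some closed unbounded set are good.

Enumerate the possible inputs of a predictor on $\Omega$ in order type $\omega_2$. For all $\alpha\in S$ in a closed unbounded set, the first $\alpha$ inputs are exactly those over $Y_\alpha$. Therefore $\diamondsuit(S)$ provides predictors $\LL^\alpha$, defined on the data over $Y_\alpha$, such that every total predictor extends $\LL^\alpha$ for some good $\alpha$.

Suppose the $s_\beta$, $\beta<\alpha$, satisfy (\ref{eq:coherent}). List the ordinals below $\alpha$ as $\beta_\xi$, $\xi<\theta$, with $\theta\leq\omega_1$, and form the disjoint Borel sets
\[Q_\xi=C_{\beta_\xi}\setminus\bigcup_{\zeta<\xi}C_{\beta_\zeta}.\]
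For $I\subseteq\theta$, let $s^I$ equal $s_{\beta_\xi}+\chi_I(\xi)$ on $Q_\xi$, and zero outside all the $Q_\xi$. Each $C_\beta$, $\beta<\alpha$, is covered by countably many $Q_\xi$, so $s^I+s_\beta$ is Borel on $C_\beta$. Thus any $s^I$ may serve as $s_\alpha$. If $\alpha$ is not good, take $s^\emptyset$.

Let $\alpha$ be good. The sets $Q_\xi$ are then $\mu_\alpha$-null and cover the thick set $Y_\alpha$. By Ulam's theorem, for some $I$ the set
\[Y^1=Y_\alpha\cap\bigcup_{\xi\in I}Q_\xi\]
is not measurable for the completion of the measure induced by $\mu_\alpha$ on $Y_\alpha$. Put $Y^0=Y_\alpha\setminus Y^1$. Borel envelopes of $Y^0$ and $Y^1$ must meet in a set of positive measure. Let $\nu$ be $\mu_\alpha$ conditioned on this set. Then $Y^0$ and $Y^1$ are both $\nu$-thick, and $\nu(C_\alpha)=1$. By Lemma \ref{l:two}, one of $s^\emptyset$ and $s^I$ defeats $\LL^\alpha$ under $\nu$. Take it as $s_\alpha$.

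Every learning rule on $(\Omega,\A)$ extends $\LL^\alpha$ for some good $\alpha$, and so is not universally consistent.
\end{proof}

\begin{example}
The cardinality bound in Theorem \ref{th:sufficiency} cannot be omitted. Assume CH, and transfer the Borel sets and the Lebesgue measure of $[0,1]$ to $\omega_1$ by a bijection. Let $\Omega=2^{<\omega_1}\times\Z_2$, a set of cardinality $\aleph_1$. Index all total predictors on it as $\LL^b$, $b\in2^{\omega_1}$. Identify the set $Z_b=\{b\vert_\xi\colon\xi<\omega_1\}\times\Z_2$ with $\omega_1\times\Z_2$. Lemma \ref{l:two}, applied to a Bernstein set and its complement, gives $s_b$ defeating $\LL^b$ on $Z_b$.

Let $\A$ consist of the sets $A$ such that $h_{s_b}^{-1}(A\cap Z_b)$ is Borel for all $b$. Distinct sets $Z_b$ have countable intersections, so each $h_{s_b}$ is an isomorphism onto $Z_b\in\A$. Thus the $Z_b$ are separable, and the space is not learnable.

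To see that it is essentially separable, it suffices to rule out a probability measure $\mu$ vanishing on all $Z_b$. Let $[u]$ be the set of points over the nodes extending $u$. For $\gamma<\omega_1$, all sets of points over nodes of length less than $\gamma$ are measurable, and so are all unions of sets $[u]$, $u\in2^\gamma$. By Ulam's theorem, the former sets are null, and some such $[u]$ has positive measure. The largest of these measures does not increase with $\gamma$, so it is at least some $\ve>0$ for all $\gamma$.

The nodes with $\mu[u]\geq\ve$ form a tree of height $\omega_1$ with finite levels, which has a cofinal branch $b$ by compactness. Partition $\Omega\setminus Z_b$ according to the level at which a node leaves $b$. All unions of the parts are measurable, so countably many parts carry $\mu$. Hence $\mu[b\vert_\gamma]=0$ for large $\gamma$, a contradiction.
\end{example}

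\subsection{The criterion}

\begin{theorem}
\label{th:central}
Consider the measurable spaces $(\Omega,\A)$ of analytic type with $\abs\A\leq\cc$.
\begin{enumerate}
\item If such a space admits a universally consistent rule, then it is essentially separable.
\item Under Martin's Axiom, in particular under the Continuum Hypothesis, the converse holds.
\item If ZFC is consistent, then so is ZFC together with the failure of the converse.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Theorem \ref{th:necessity}, and part (2) is Theorem \ref{th:sufficiency}. Part (3) follows from Theorems \ref{th:model} and \ref{th:failure}.
\end{proof}

Together with Remark \ref{r:knn}, this gives a metrization result.

\begin{corollary}[MA]
If a space of analytic type with $\abs\A\leq\cc$ admits any universally consistent rule, then the $k$-nearest neighbour rule is universally consistent in it for some universally measurable pseudometric.
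\end{corollary}

A Borel equivalence relation on a Polish space is {\em smooth} if its classes are the fibres of a Borel map into $\Can$. Harrington, Kechris and Louveau \cite{HKL} proved that for every non-smooth Borel equivalence relation there is a Borel probability measure which vanishes on all classes and takes only the values $0$ and $1$ on invariant Borel sets.

\begin{corollary}
\label{c:invariant}
The sigma-algebra of invariant Borel sets of a Borel equivalence relation admits a universally consistent rule if and only if the relation is smooth, if and only if every two-valued probability measure on this sigma-algebra is concentrated on one class.
\end{corollary}

\begin{proof}
The classes are Borel, so they are the atoms of the sigma-algebra. If the space is learnable, a two-valued measure lives on a separable set by Theorem \ref{th:necessity}. Intersecting those generators and complements of generators that have measure one, we find a class of measure one. This property of two-valued measures implies smoothness by \cite{HKL}. Finally, if the relation is smooth, the sigma-algebra is countably generated by Lemma \ref{l:blackwell}, and Proposition \ref{p:measurable} applies.
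\end{proof}

\begin{example}
There is no universally consistent rule for real numbers observed modulo $\mathbb Q$, for binary sequences observed up to finitely many changes, or for two-sided binary signals observed up to a shift. All measure algebras on these spaces that come from Borel measures are separable, so the obstruction in Corollary \ref{c:invariant} is not the one in Proposition \ref{p:separable}.
\end{example}

\section*{Addendum: Compact classifiers in Hilbert space}

The independence theorem of Ben-David, Hrube\v s, Moran, Shpilka and Yehudayoff \cite{BHMSY} concerns uniform sample bounds, for rules that cannot be measurable \cite{hart,pestov}. The recent result of \cite{BMM} also concerns uniform bounds and allows arbitrary rules. Hypothesis (T) yields an example on a standard Borel space in which consistency itself is at stake, with no rate of convergence required. It answers the fourth question of \cite{pestov}.

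In a Polish space, the Bayes error of any problem can be approached by indicators of compact sets. One may ask a rule to do so.

\begin{theorem}
Let $\Omega$ be a Polish space which is not sigma-compact, for instance $\ell^2$. Under MA, there is a universally consistent rule on $\Omega$ all of whose hypotheses are compact. Under (T), there is none.
\end{theorem}

\begin{proof}
Assume MA. Lemma \ref{l:selector}, applied to a list of all compact sets, gives a selector $\rho$ with compact values. Let $F_1,F_2,\ldots$ list the finite unions of closed balls with rational radii and centres in a countable dense set. They are dense in every measure algebra. By Hoeffding's inequality, choosing the first empirical error minimizer among $F_1,\ldots,F_n$ is a universally consistent Borel rule. Intersect its hypothesis with the compact set $\rho(x_1)\cup\ldots\cup\rho(x_n)$, whose measure tends to one almost surely. The new rule is universally consistent, and it is universally measurable as in Proposition \ref{p:rule}.

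Assume (T), and let $\LL$ have compact hypotheses. By Hurewicz's theorem (\cite{kechris}, 7.10), we may regard $X$ as a closed subspace of $\Omega$. For each sample $\sigma$ in $X$ with all labels $1$, choose $y(\sigma)\in X$ with $\LL_n(\sigma)\cap X\subseteq K_{y(\sigma)}$. A closure argument gives $\alpha\in S$ such that $y(\sigma)\in Y_\alpha$ for all such samples from $Y_\alpha$. Consider the problem $\mu=\mu_\alpha$, $\eta=1$, whose Bayes error is zero. On the thick set $Y_\alpha^n$ the hypothesis is $\mu_\alpha$-null. So the error of $\LL_n$ equals one for every $n$.
\end{proof}

\section*{Concluding questions and remarks}

1. The space in Theorem \ref{th:failure} is built by transfinite recursion. For strict rules there is an explicit example. Let $\mathcal K$ be the sigma-ideal of Borel sets generated by the compact subsets of $X$. The double $D(\mathcal K)$ is essentially separable, so under MA it has a strict universally consistent rule. Under (T) it has none. Indeed, label each point by its sheet. The closure argument of the Addendum gives $\alpha$ such that the two sections of the hypothesis agree $\mu_\alpha$-almost everywhere for all samples over $Y_\alpha$. With the sheets equally likely, the error is then $1/2$. Can an essentially separable sigma-algebra of Borel sets also fail to admit a universally consistent rule that is not required to be strict?

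2. Does Corollary \ref{c:invariant} extend to the orbit equivalence relations of all Borel actions of Polish groups?

3. Theorem \ref{th:necessity} gives a necessary condition for arbitrary measurable spaces. We have no matching sufficient condition outside the class of Theorem \ref{th:central}. Is there a criterion that covers both this class and all metric spaces?

4. Is the validity of the criterion equivalent to a familiar statement of set theory?

\end{document}
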